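\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hs}{\mathsf{H}}
\newcommand{\mcf}[1]{\mathcal{#1}}
\newcommand{\typ}{T^n_{[P]}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Comparing image size with entropy at second order\\ by partitioning the source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graves and Wong showed that any set of channel inputs can be cut into few cells on which the log image size and the output entropy agree to first order. We compare the two at order $\sqrt n$, where the image size depends on its threshold $\eta$. For any $D$ discrete memoryless channels and any $\delta>0$, we show that $O(n^{D/2})$ cells suffice to bring the entropy of each cell within $\delta\sqrt n$ of its log image size averaged over $\eta$. We find, for every channel, the largest possible second-order dependence of an image size on $\eta$. For additive noise channels we also find the exact worst-case excess of log image size over entropy that survives partitioning. This excess is atypical. Given any set, and any channel with entries bounded away from zero outside an exceptional family of measure $O(\log n/\sqrt n)$, most of the set splits into cells whose entropy is within $\delta\sqrt n$ of their log image size at $\eta=1/2$.
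\end{abstract}

\section{Introduction}

Images of sets over noisy channels became a tool for multi-user converses in the work of Ahlswede, G\'acs and K\"orner \cite{AGK} and of K\"orner and Marton \cite{KM}. Consider a discrete memoryless channel (DMC) $W$ and a set $A\subseteq\mcf X^n$. The \emph{image size} $g(A,\eta)$ is the least size of a set $B\subseteq\mcf Y^n$ with $W^n(B|x)\ge\eta$ for all $x\in A$. It is to be compared with the entropy $\Hs(A)$ of the output when the input is uniform on $A$. In general $\log g(A,\eta)$ may exceed $\Hs(A)$ by a multiple of $n$. Graves and Wong \cite{GW14} proved, however, that $A$ has a partition into $O(n)$ cells $A_k$ with
\[
|\log g(A_k,\eta)-\Hs(A_k)|\le\epsilon n
\]
for finitely many channels at once. A relative of this result for coordinate projections appears in \cite{ANSTV}.

The threshold $\eta$ occurs in only one of the two quantities being equated. This is harmless at first order, by the blowing-up lemma \cite[Lemma~6.6]{CK}. At order $\sqrt n$ it matters even when $A$ is a single sequence. We therefore ask: \emph{which image size is the entropy, and how close together can a partition bring the two?}

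Earlier results either do not resolve this scale or concern special sets. The partition was refined in \cite{GW15,GW18}. The latter paper bounds the effect of $\eta$ on $\log g$ by $O(\sqrt n\log n)$, and notes that this term limits its accuracy \cite[Lemma~6, Remark~7]{GW18}. Liu, van Handel and Verd\'u \cite{LHV} obtain single-letter bounds on image sizes with an $O(\sqrt n)$ remainder, without sharp constants. Polyanskiy and Verd\'u \cite{PV} bound the conditional variance of the output log-likelihood by $O(n)$ for positive channels. Cao \cite{Cao} obtains exact second-order image bounds for sets on the boundary of the first-order region of a positive channel, and for dense subsets of conditional type classes. Here the set is arbitrary.

Let $Z$ be standard normal, with distribution function $\Phi$. Our first answer (Theorem~\ref{thm:partition}) is that for any $D$ DMCs and any $\delta>0$ there is a partition into $O(n^{D/2})$ cells with
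\[
\Big|\Hs(A_k)-\int_0^1\log g(A_k,\eta)\,d\eta\Big|\le\delta\sqrt n .
\]
The same partition yields the sharp form of the blowing-up lemma for images (Theorem~\ref{thm:threshold}). For every DMC and $0<\alpha<\beta<1$,
\[
\max_{A}\log\frac{g(A,\beta)}{g(A,\alpha)}=\sqrt{nV^*}\big(\Phi^{-1}(\beta)-\Phi^{-1}(\alpha)\big)+o(\sqrt n),
\]
where $V^*$ is the maximum of the single-letter quantity $\E\Var(\log P_Y(Y)\,|\,X)$ over input distributions.

At a fixed threshold a gap can remain. For additive noise channels, the best partition into $O(n)$ cells leaves a worst-case value of $\log g(A_k,\eta)-\Hs(A_k)$ equal to
\[
\sqrt{nV^*}\;\E\big(\Phi^{-1}(\eta)-Z\big)^++o(\sqrt n),
\]
and $e^{o(\sqrt n)}$ cells do no better (Theorem~\ref{thm:gap}). This expression is an upper bound for every DMC. An analogous formula is exact for every DMC when images of typical sets are measured by a positive output distribution, as in \cite{AGK}.

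Finally, a gap at $\eta=1/2$ on a substantial part of $A$ requires the channel to be tuned to $A$ (Theorem~\ref{thm:generic}). Among channels with entries bounded away from zero, all but a family of measure $O(\log n/\sqrt n)$ allow most of $A$ to be split into cells with
\[
\log g(A_k,\eta)=\Hs(A_k)+\sigma_k\sqrt n\,\Phi^{-1}(\eta)\pm\delta\sqrt n
\]
for $\eta$ away from $0$ and $1$. Behind this is a central limit theorem for the information spectrum that assumes nothing about the input distribution.

Section~\ref{sec:lemmas} studies the information spectrum given the input sequence. It draws on Bobkov's proof of Gaussian isoperimetry \cite{Bobkov}, Montanari's pinning argument \cite{Montanari} and Chatterjee's version of Stein's method \cite{Chatterjee}. Section~\ref{sec:main} derives the theorems, using the repeated removal of subsets from \cite{GW14}. Section~\ref{sec:conc} says what is left open.

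\section{Notation}

Alphabets are finite and logarithms are natural. From here on $X,Y,x,y$ are sequences of length $n$, while $a,b$ are letters. We write $y_{\sim i}$ for $y$ with its $i$th letter removed and $P_x$ for the type of $x$. The set $\typ$ consists of the $x$ with $\|P_x-P\|_\infty\le n^{-1/3}$. The output distribution for input distribution $\pi$ is $\pi W$. Constants $C$ may change from line to line, and never depend on $n$, the source set or the input law on $\mcf X^n$.

Fix a weight $\nu:\mcf Y\to(0,\infty)$. For nonempty $A$, let $P_A$ be the law of $Y$ when $X$ is uniform on $A$, and put
\begin{align*}
g(A,\eta)&=\min\{\nu^n(B):W^n(B|x)\ge\eta\text{ for all }x\in A\},\\
\bar g(A,\eta)&=\min\{\nu^n(B):P_A(B)\ge\eta\},\\
\Hs(A)&=\sum_yP_A(y)\log\frac{\nu^n(y)}{P_A(y)} .
\end{align*}
For $\nu\equiv1$ these are the image size, quasi-image size and entropy of \cite{GW14}. For $\nu=PW$, images are measured by probability. Scaling $\nu$ shifts $\log g$, $\log\bar g$ and $\Hs$ equally. Always $\bar g\le g$.

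For $\pi(a)>0$ define
\[
v(\pi,a)=\Var_{b\sim W(\cdot|a)}\log\frac{\nu(b)}{\pi W(b)},\qquad v(\pi)=\sum_{a:\pi(a)>0}\pi(a)v(\pi,a).
\]
Since $\pi(a)W(b|a)\le\pi W(b)\le1$, we have
\begin{equation}\label{eq:vbound}
v(\pi,a)\le C(1+\log^2\pi(a)).
\end{equation}
Hence $v$ is continuous. Let $V$ be its upper concave envelope:
\[
V(P)=\max\Big\{\sum_uP_U(u)v(\pi_u):\sum_uP_U(u)\pi_u=P\Big\}.
\]
The maximum is attained with finitely many $u$, and $V$ is upper semicontinuous, by Carath\'eodory's theorem. A concave function on a simplex is also lower semicontinuous \cite[Theorem~10.2]{Rock}, so $V$ is continuous. Put $V^*=\max v=\max V$ and $V_A=\max_{x\in A}V(P_x)$.

An additive noise channel has $W(b|a)$ depending only on $b-a$ in a finite abelian group. For such a channel, $\nu\equiv1$ and uniform $P$, the weight $\nu$ is proportional to $PW$. Also $V(P)=V^*$, as is seen by mixing the translates of a maximizer of $v$. For the binary symmetric channel with crossover probability $p$, $V^*=p(1-p)\log^2\frac{1-p}{p}$.

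Let $\mcf L(\sigma)$ be the class of nondecreasing $\sigma$-Lipschitz functions $q:\mathbb R\to\mathbb R$ with $\E q(Z)=0$. We say that $A$ \emph{has profile $q$ within $\delta$} if, for all $|t|\le1/\delta$, both $\log g(A,\Phi(t))$ and $\log\bar g(A,\Phi(t))$ are within $\delta\sqrt n$ of $\Hs(A)+\sqrt n\,q(t)$.

\section{Conditional Information Spectrum}\label{sec:lemmas}

Let $X$ have an arbitrary law $\mu$ on $\mcf X^n$, and let $Y$ be the channel output. Define
\[
h(y)=\log\frac{\nu^n(y)}{\mu W^n(y)},\qquad\bar h_x=\E[h(Y)|X=x].
\]
Let $q_x(t)$ be the $\Phi(t)$-quantile of $(h(Y)-\bar h_x)/\sqrt n$ given $X=x$. For a distribution $R$ on $\mcf Y^n$, put $h_R=\log(\nu^n/R)$. The first lemma is the standard passage from spectra to images.

\begin{lemma}\label{lem:transfer}
Let $\mu(A')>0$.
\begin{enumerate}
\item If $W^n(h_R\le r\,|\,x)\ge\eta$ for all $x\in A'$, then $\log g(A',\eta)\le r$. In any case $\Hs(A')\le\max_{x\in A'}\E[h_R(Y)|X=x]$.
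\item If $W^n(h<r\,|\,x)\le\eta'<\eta$ for all $x\in A'$, then $\log g(A',\eta)\ge r+\log[(\eta-\eta')\mu(A')]$.
\item If $\mu$ is uniform on a superset of $A'$, then 2) also holds for $\bar g$, and $\Hs(A')\ge\min_{x\in A'}\bar h_x+\log\mu(A')$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The set $\{h_R\le r\}$ has weight at most $e^r$, and $\E_{P_{A'}}h_R-\Hs(A')=D(P_{A'}\|R)\ge0$. This proves 1).

Let $Q$ be the law of $Y$ given $X\in A'$, so that $\mu W^n\ge\mu(A')Q$. If $Q(B)\ge\eta$, then
\[
\nu^n(B)\ge e^r\mu W^n(B\cap\{h\ge r\})\ge e^r\mu(A')(\eta-\eta').
\]
This proves 2). In 3) we have $Q=P_{A'}$ and $h_Q\ge h+\log\mu(A')$.
\end{IEEEproof}

The next three lemmas hold for every channel, including those with zero entries.

\begin{lemma}\label{lem:grad}
For every $\mu$ we have $\E\Var(h(Y)|X)\le nV^*$. Moreover there is a function $\tilde h$ of $(X,Y)$ such that, with $\gamma_i=\Var(\tilde h\,|\,X,Y_{\sim i})$,
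\[
\E|h-\tilde h|=O(n^{1/4}),\qquad\E\sum_i\gamma_i^2=O(n),\qquad\E\Big(\frac1n\sum_i\gamma_i-V(P_X)\Big)^+=o(1),
\]
uniformly in $\mu$.
\end{lemma}
\begin{IEEEproof}
If $\pi$ is the law of $X_i$ given $Y_{\sim i}$, then $\mu W^n(Y)=P(Y_{\sim i})\cdot\pi W(Y_i)$. Hence $\Var(h|X,Y_{\sim i})=v(\pi,X_i)$, whose mean is $\E v(\pi)\le V^*$. The first claim follows from the Efron--Stein inequality, applied given $X$.

For the rest, we decorrelate the input letters by revealing a few of them. Let $l=\lceil n^{1/4}\rceil+1$, and draw distinct indices $j_1,\dots,j_l$ uniformly. By the chain rule,
\[
\sum_{u=0}^{l-2}I\big(X_{j_l};X_{j_{u+1}}\,\big|\,X_{j_1},\dots,X_{j_u},Y_{\{j_1,\dots,j_l\}^c}\big)\le\log|\mcf X|.
\]
Choose the term with the smallest mean, and fix suitable values of all indices other than $j_l$ and $j_{u+1}$. We obtain a set $N$ of $n-l+2$ coordinates and a set $N_0\subseteq N^c$ such that
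\begin{equation}\label{eq:pin}
\operatorname*{avg}_{i\ne j\in N}I(X_i;X_j|O_{ij})\le\frac{\log|\mcf X|}{l-1},\qquad O_{ij}=(X_{N_0},Y_{N\setminus\{i,j\}}).
\end{equation}
Define $\tilde h=\sum_{i\in N}\log\nu(Y_i)-\log P(Y_N|X_{N_0})$. Then
\[
h-\tilde h=\sum_{i\notin N}\log\nu(Y_i)-\log P(Y_{N^c}|Y_N)+\log P(X_{N_0}|Y_N)-\log P(X_{N_0}).
\]
Each of the four terms has mean absolute value $O(l)$.

For $i\in N$ let $\pi_i$ be the law of $X_i$ given $(X_{N_0},Y_{N\setminus\{i\}})$. As above $\gamma_i=v(\pi_i,X_i)$, while $\gamma_i=0$ for $i\notin N$. By \eqref{eq:vbound}, $\E\gamma_i^2=\E\sum_a\pi_i(a)v(\pi_i,a)^2\le C$.

We claim that for every $f(\pi,a)$ continuous in $\pi$,
\begin{equation}\label{eq:lln}
\frac1{|N|}\sum_{i\in N}\Big(f(\pi_i,X_i)-\sum_a\pi_i(a)f(\pi_i,a)\Big)\to0\quad\text{in }L^2,
\end{equation}
uniformly in $\mu$. We may assume $\sum_a\pi(a)f(\pi,a)=0$ for all $\pi$. Let $\pi_{ij}$ be the law of $X_i$ given $O_{ij}$. Then
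\[
\E D(\pi_i\|\pi_{ij})=I(X_i;Y_j|O_{ij})\le I(X_i;X_j|O_{ij}).
\]
By \eqref{eq:pin}, Pinsker's inequality and uniform continuity, replacing $\E f(\pi_i,X_i)f(\pi_j,X_j)$ by $\E f(\pi_{ij},X_i)f(\pi_{ji},X_j)$ costs $o(1)$ on average over $i\ne j$. In the latter product both factors are centered given $O_{ij}$. Its mean is therefore at most $\|f\|_\infty^2\sqrt{2I(X_i;X_j|O_{ij})}$ in absolute value. This proves \eqref{eq:lln}.

Taking $f$ to be the indicator of a letter shows that $\bar\pi=|N|^{-1}\sum_{i\in N}\pi_i$ satisfies $\bar\pi-P_X\to0$ in $L^1$. Next take $f(\pi,a)=\min(1,L\pi(a))\,v(\pi,a)$, set to zero when $\pi(a)=0$. By \eqref{eq:vbound} this is continuous, and $\E|\gamma_i-f(\pi_i,X_i)|\to0$ uniformly as $L\to\infty$. Thus, up to errors that vanish in $L^1$,
\[
\frac1n\sum_i\gamma_i\le\frac1{|N|}\sum_{i\in N}v(\pi_i)\le V(\bar\pi).
\]
Uniform continuity of $V$ finishes the proof.
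\end{IEEEproof}

\begin{lemma}\label{lem:iso}
Fix $w>0$. Let $F_n$ be a function of finitely many independent discrete variables, all of whose atoms have mass at least $w$. Let $\gamma_i$ be the variance of $F_n$ given all variables but the $i$th. Suppose that $\E(\sum_i\gamma_i-\sigma^2)^+\to0$, that $\E\sum_i\gamma_i^2\to0$, and that $F_n\to F$ in law. Then $F$ is distributed as $q(Z)$ for a nondecreasing $\sigma$-Lipschitz function $q$.
\end{lemma}
\begin{IEEEproof}
We adapt the argument of \cite{Bobkov}. Let $J=\Phi'\circ\Phi^{-1}$, so that $J''=-1/J$. Fix $\epsilon\in(0,1/2)$; constants here may depend on $\epsilon$ and $w$.

Let $f\in[\epsilon,1-\epsilon]$ be a function of one of the variables, with standard deviation $s$, and put $j=J(\E f)$. Since $|f-\E f|\le s/\sqrt w$, Taylor's theorem gives
\[
\E J(f)\ge j-\frac{s^2}{2j}-Cs^3,\qquad J(f)\le j+Cs.
\]
Put $d=s+Ls^2$. If the constant $L$ is large enough, then
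\[
\sqrt{J(f)^2+d^2}-J(f)\ge\frac{d^2}{2J(f)+d}\ge\frac{s^2(1+Ls)}{2j+(2C+1)s}\ge\frac{s^2}{2j}+Cs^3,
\]
because $s\le1$ and $j\ge J(\epsilon)$. Hence $J(\E f)\le\E\sqrt{J(f)^2+d^2}$.

For a function $f$ of several variables, let $d_if$ be the value of $d$ computed in the $i$th variable alone. We have
\begin{equation}\label{eq:bob}
J(\E f)\le\E\Big(J(f)^2+\sum_i(d_if)^2\Big)^{1/2}
\end{equation}
by induction on the number of variables. Indeed, let $\E'$ average over the last variable, and apply the induction hypothesis to $\E'f$. Bound $J(\E'f)$ by the one-variable inequality. Use $d_i\E'f\le\E'd_if$, which holds since $d$ is convex in $f$. Then move $\E'$ outside the Euclidean norm.

Take $f=\zeta(F_n)$ with $\zeta(z)=\epsilon+(1-2\epsilon)\Phi((r-z)/\tau)$, where $\tau>0$. Changing the $i$th variable moves $F_n$ by at most $2\sqrt{\gamma_i/w}$. Therefore $d_if\le|\zeta'(F_n)|\sqrt{\gamma_i}+C_\tau\gamma_i$. Letting $n\to\infty$ in \eqref{eq:bob} gives
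\[
J(\E\zeta(F))\le\E\sqrt{J(\zeta(F))^2+\sigma^2\zeta'(F)^2}.
\]
Now let $\epsilon\to0$. With $G_\tau(r)=\E\Phi((r-F)/\tau)$, the inequality becomes $J(G_\tau)\le\sqrt{\sigma^2+\tau^2}\,G_\tau'$. So $G_\tau^{-1}\circ\Phi$ is $\sqrt{\sigma^2+\tau^2}$-Lipschitz. As $\tau\to0$, $G_\tau^{-1}$ converges almost everywhere to the quantile function of $F$, and the lemma follows.
\end{IEEEproof}

\begin{lemma}\label{lem:lip}
Fix $\delta>0$. For all large $n$ and every $\mu$, the following holds for a set of $x$ of probability at least $1-\delta$. Some $q\in\mcf L(\sqrt{V(P_x)})$ satisfies $|q_x(t)-q(t)|\le\delta$ for all $|t|\le1/\delta$.
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:grad} and Markov's inequality, there are $\epsilon_n\to0$, independent of $\mu$, with the following property. Outside a set of $x$ of probability $\delta$, we have $\Var(h|X=x)\le2nV^*/\delta$, and the variables
\[
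\frac{|h-\tilde h|}{\sqrt n},\qquad\frac1{n^2}\sum_i\gamma_i^2,\qquad\Big(\frac1n\sum_i\gamma_i-V(P_x)\Big)^+
\]
have conditional means at most $\epsilon_n$.

Suppose that for infinitely many $n$ some such $x$, for some $\mu$, admits no $q$. Along a subsequence, $V(P_x)\to\sigma^2$ and the conditional law of $(h-\bar h_x)/\sqrt n$ converges. The limit is centered because the variances are bounded. By Lemma~\ref{lem:iso} applied to $(\tilde h-\bar h_x)/\sqrt n$, it is the law of $q(Z)$ for some $q\in\mcf L(\sigma)$. As $q$ is continuous and $q_x$ is monotone, $q_x\to q$ uniformly on compact sets. Multiplying $q$ by $\sqrt{V(P_x)}/\sigma$, or keeping $q=0$ if $\sigma=0$, gives a contradiction.
\end{IEEEproof}

We next show that $q_x$ is nearly linear unless the channel is near a phase transition of $\mu$. As in coding theory \cite{MMRU}, we detect transitions through the extrinsic entropy
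\[
e(W)=\frac1n\sum_iH(X_i|Y_{\sim i}).
\]
Let $W^{(\tau)}$ be $W$ followed by replacement of the output, with probability $\tau$, by a uniform letter. Then $e(W^{(\tau)})\ge e(W)$. For $\epsilon\in(0,1)$ put
\[
K=\lfloor\epsilon^2\sqrt n/\log n\rfloor,\qquad r=\lceil\sqrt n/\epsilon\rceil,
\]
and call $W$ \emph{$\epsilon$-stable for $\mu$} if $e(W^{(1/K)})-e(W)\le\epsilon$.

In the next two lemmas all entries of $W$ are at least $w>0$, and $C$ depends only on $w$, $\nu$ and the alphabets. Let $p_i(y)$ be the law of $Y_i$ given $Y_{\sim i}=y_{\sim i}$. Its entries are at least $w$. The key point is that stability, which concerns random changes of the output, also protects these predictions against adversarial changes between typical outputs.

\begin{lemma}\label{lem:robust}
Fix $\epsilon$, let $n$ be large, and let $W$ be $\epsilon$-stable for $\mu$. There is a set $G\subseteq\mcf Y^n$ with $\Pr\{Y\notin G\}\le5\sqrt\epsilon$ such that any $y,y'\in G$ at Hamming distance at most $r$ satisfy
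\[
\frac1n\sum_i\|p_i(y)-p_i(y')\|_1\le C\epsilon^{1/4}.
\]
\end{lemma}
\begin{IEEEproof}
Assign the coordinates independently and uniformly to blocks $T_1,\dots,T_K$. For $i\in T_k$,
\[
I(Y_i;Y_{T_k\setminus\{i\}}|Y_{T_k^c})\le H(X_i|Y_{T_k^c})-H(X_i|Y_{\sim i}).
\]
Filling the other coordinates of the block of $i$ with uniform letters simulates $W^{(1/K)}$. So by data processing and stability, some assignment satisfies
\begin{equation}\label{eq:blocks}
\sum_k\sum_{i\in T_k}I(Y_i;Y_{T_k\setminus\{i\}}|Y_{T_k^c})\le\epsilon n .
\end{equation}
Fix this assignment. For $i\in T_k$ let $\hat p_i(y)$ be the law of $Y_i$ given $Y_{T_k^c}=y_{T_k^c}$, and put
\[
\Lambda_k(y)=\log\frac{P(y_{T_k}|y_{T_k^c})}{\prod_{i\in T_k}\hat p_i(y)(y_i)}.
\]
By \eqref{eq:blocks} and Pinsker's inequality, $\E\sum_i\|p_i-\hat p_i\|_1^2\le2\epsilon n$. Since $H(Y_{T_k}|Y_{T_k^c})\ge\sum_{i\in T_k}H(Y_i|Y_{\sim i})$, \eqref{eq:blocks} also gives $\sum_k\E\Lambda_k\le\epsilon n$. From $\E e^{-\Lambda_k}=1$ we get $\E\Lambda_k^-\le1$, and thus $\E\sum_k\Lambda_k^+\le\epsilon n+K\le2\epsilon n$.

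For two sequences $y,y'$ define a distribution $\rho_i(y,y')$ on $\mcf Y$ by
\[
\rho_i(y,y')(b)=\frac{\sqrt{\hat p_i(y)(b)\,\hat p_i(y')(b)}}{\beta_i(y,y')},
\]
where $\beta_i$ normalizes. A \emph{patch} $z$ overwrites at most $r$ specified positions with specified letters, turning $y$ into $y^z$. There are at most $M=(n|\mcf Y|+1)^r$ patches. For $i\in T_k$, the distribution $\rho_i(y,y^z)$ depends on $y$ only through $y_{T_k^c}$. Consequently each ratio
\[
\frac{\prod_{i\in T_k}\rho_i(Y,Y^z)(Y_i)}{P(Y_{T_k}|Y_{T_k^c})}
\]
has mean one. With probability at least $1-1/n$, all these ratios are at most $nKM$.

Let $G$ be the set on which this happens and, in addition, $\sum_k\Lambda_k^+\le\sqrt\epsilon\,n$ and $\sum_i\|p_i-\hat p_i\|_1^2\le\sqrt\epsilon\,n$. Markov's inequality gives $\Pr\{Y\notin G\}\le5\sqrt\epsilon$. Note that $K\log(nKM)\le C\epsilon n$. For $y,y'\in G$ within distance $r$, take a patch turning $y$ into $y'$ and multiply the ratios over $k$. This yields
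\[
\sum_i\Big[\frac12\log\frac{\hat p_i(y')(y_i)}{\hat p_i(y)(y_i)}-\log\beta_i(y,y')\Big]\le C\sqrt\epsilon\,n .
\]
Add the same inequality with $y$ and $y'$ exchanged. The log-ratios cancel wherever $y_i=y_i'$, and the others total at most $r\log(1/w)$ in absolute value. Hence $-\sum_i\log\beta_i\le C\sqrt\epsilon\,n$.

Finally $-\log\beta_i\ge1-\beta_i\ge\|\hat p_i(y)-\hat p_i(y')\|_1^2/8$. The triangle and Cauchy--Schwarz inequalities complete the proof.
\end{IEEEproof}

\begin{lemma}\label{lem:clt}
Fix $w,\delta>0$. There is $\epsilon>0$ such that the following holds for all large $n$, every $\mu$, and every $W$ that is $\epsilon$-stable for $\mu$ and has entries at least $w$. For a set of $x$ of probability at least $1-\delta$,
\[
|q_x(t)-\sigma_xt|\le\delta\quad\text{for all }|t|\le1/\delta,
\]
where $\sigma_x^2=\Var(h|X=x)/n\le C$.
\end{lemma}
\begin{IEEEproof}
Take $G$ from Lemma~\ref{lem:robust}. All $x$ outside a set of probability $5\epsilon^{1/4}$ satisfy $W^n(G^c|x)\le\epsilon^{1/4}$. Condition on such an $x$, and put $F=(h(Y)-\bar h_x)/\sqrt n$.

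Form $Y^\theta$ by keeping each $Y_i$ with probability $\theta$ and otherwise redrawing it from $W(\cdot|x_i)$, independently over $i$. Let $\xi_i(y)(b)=\log[\nu(b)/p_i(y)(b)]$, which is bounded by $C$, and define
\[
S_\theta=\frac1n\sum_i\Cov_{b\sim W(\cdot|x_i)}\big(\xi_i(Y)(b),\,\xi_i(Y^\theta)(b)\big).
\]
This is a bounded function of the independent pairs $(Y_i,Y_i^\theta)$, and $(Y,Y^\theta)\in G\times G$ with probability at least $1-2\epsilon^{1/4}$. By Lemma~\ref{lem:robust}, its values at two points of $G\times G$ that differ in at most $r$ pairs are within $C\epsilon^{1/4}$.

In a product probability space with $n$ factors, two sets of probability at least $\beta$ are within Hamming distance $\sqrt{2n\log(1/\beta)}$ \cite{Marton}. For $\beta=\epsilon^{1/4}$ this distance is at most $r$. Apply this to the lower and upper $3\epsilon^{1/4}$-tails of $S_\theta$, each intersected with $G\times G$. The two corresponding quantiles differ by at most $C\epsilon^{1/4}$, and so
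\begin{equation}\label{eq:stein}
\E|S_\theta-\E S_\theta|\le C\epsilon^{1/4}.
\end{equation}

We conclude as in \cite{Chatterjee}. Differentiating the law of the pairs in $\theta$ gives, for any function $\zeta$,
\[
\E F\zeta(F)=\int_0^1\sum_i\E\,\Cov_{b\sim W(\cdot|x_i)}\big(F(Y^\theta_{\sim i},b),\,\zeta(F(Y_{\sim i},b))\big)\,d\theta .
\]
As a function of $b$, $F(y_{\sim i},b)$ equals $\xi_i(y)(b)/\sqrt n$ plus a constant. Expanding $\zeta$ around $F(Y)$ therefore gives
\[
\Big|\E F\zeta(F)-\int_0^1\E[\zeta'(F)S_\theta]\,d\theta\Big|\le C\|\zeta''\|_\infty/\sqrt n .
\]
The choice $\zeta(z)=z$ shows that $\sigma_x^2=\int_0^1\E S_\theta\,d\theta\le C$. The choice $\zeta(z)=e^{\mathrm i\omega z}$ and \eqref{eq:stein} show that the characteristic function $\chi$ of $F$ satisfies
\[
|\chi'(\omega)+\sigma_x^2\omega\chi(\omega)|\le C(\epsilon^{1/4}|\omega|+\omega^2/\sqrt n).
\]
Integrating, we get $|\chi(\omega)-e^{-\sigma_x^2\omega^2/2}|\le C(\epsilon^{1/4}\omega^2+|\omega|^3/\sqrt n)$.

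Along any sequence with $\epsilon\to0$, $n\to\infty$ and $\sigma_x\to\sigma$, it follows that $F\to\sigma Z$ in law. Then $q_x(t)\to\sigma t$ uniformly on compact sets. Since $\sigma_x$ is bounded, a small enough $\epsilon$ has the required property.
\end{IEEEproof}

The last lemma supplies extremal sets. Case (a) is a conditional type class, for which see also \cite[Theorem~6]{Cao}. Case (b) is a random covering at the critical rate of channel resolvability \cite{HV}.

\begin{lemma}\label{lem:sets}
Fix $P$ and let $\sigma^2=V(P)$. Suppose that either
\begin{itemize}
\item[(a)] $q(t)=\sigma t$, or
\item[(b)] $\nu=PW$, $\sigma>0$ and $q(t)=\sigma\min(t-s,0)-c$, where $s\in\mathbb R$ and $c\ge0$.
\end{itemize}
There are sets $A_n\subseteq\typ$, laws $\mu_n$ with $\mu_n(A_n)\ge1/2$, and numbers $c_n$, equal to zero in case (b), with the following property. If $A_n'\subseteq A_n$ and $\log\mu_n(A_n')=o(\sqrt n)$, then for every $t$,
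\[
\log g(A_n',\Phi(t))=c_n+\sqrt n\,q(t)+o(\sqrt n),\qquad\Hs(A_n')\le c_n+\sqrt n\,\E q(Z)+o(\sqrt n).
\]
\end{lemma}
\begin{IEEEproof}
We find a distribution $R$ and, for each $x\in A_n$, a function $L$ of $Y$. Given $X=x$, and uniformly over $x\in A_n$, they will satisfy:
\begin{itemize}
\item $(L-c_n)/\sqrt n\to q(Z)$ in law, with bounded second moments;
\item $h_R\le L+\log2$;
\item $h\ge L-O(\log n)$ with probability $1-o(1)$.
\end{itemize}
Since $q$ is continuous, Lemma~\ref{lem:transfer} then gives both conclusions.

Let $P_U$ and $(\pi_u)$ attain $V(P)$, and put $Q(\cdot|u)=\pi_uW$. Fix a joint type within $O(1/n)$ of $P_U(u)\pi_u(a)$ and with the same support. For a word $\mathbf u$ of the marginal type, let $T(\mathbf u)$ be the set of $x$ having this joint type with $\mathbf u$. Standard type estimates give
\begin{equation}\label{eq:types}
P_{T(\mathbf u)}\le n^CQ^n(\cdot|\mathbf u),\qquad\operatorname*{avg}_{\mathbf u}Q^n(\cdot|\mathbf u)\le n^C(PW)^n .
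\end{equation}
Put $\ell_{\mathbf u}=\log[\nu^n(Y)/Q^n(Y|\mathbf u)]$. Given any $x\in T(\mathbf u)$, this is a sum of bounded independent terms with variance $n\sigma^2+O(1)$. Its law depends on neither $x$ nor $\mathbf u$.

In case (a), take $A_n=T(\mathbf u)$ with $\mu_n$ uniform, $R=Q^n(\cdot|\mathbf u)$, $L=\ell_{\mathbf u}$ and $c_n=\E L$.

In case (b), suppose first that $c=0$. Let $I_0$ be the mutual information of $Q$ under $P_U$. It is positive because $\sigma>0$, and $\E\ell_{\mathbf u}=-nI_0+O(1)$. Draw $M=\lceil\exp(nI_0-s\sigma\sqrt n)\rceil$ words $\mathbf u_j$ independently and uniformly from their type class. Let $\mu_n$ choose $j$ uniformly and then $X$ uniformly in $T(\mathbf u_j)$. Put
\[
\Lambda_j(y)=\frac1M\sum_{j'\ne j}\frac{Q^n(y|\mathbf u_{j'})}{\nu^n(y)}.
\]
By \eqref{eq:types}, some choice of the words has $\E\Lambda_j(Y)\le n^C$, the mean being over $(j,X,Y)$. Let $A_n$ consist of the $x$ for which some $j$ has $x\in T(\mathbf u_j)$ and $\sum_yW^n(y|x)\Lambda_j(y)\le2n^C$. Then $\mu_n(A_n)\ge1/2$. For such $x$ and $j$, take
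\[
L=\min(\ell_{\mathbf u_j}+\log M,\,0),\qquad R=\frac12\nu^n+\frac1{2M}\sum_{j'}Q^n(\cdot|\mathbf u_{j'}).
\]
The first two requirements are immediate. The third holds because $e^{-h}\le n^C(e^{-\ell_{\mathbf u_j}}/M+\Lambda_j)$, and $\Lambda_j\le n^{C+1}$ with probability at least $1-2/n$.

For $c>0$, let $I_1\ge I_0$ be the mutual information of $W$ under $P$. Use the construction above at length $n-l$, where $l=\lfloor c\sqrt n/I_1\rfloor$. Prefix every sequence with one fixed word $z$ of length $l$ and type $P+O(1/l)$, and multiply $R$ by $W^l(\cdot|z)$. This adds the same term to $h$, $h_R$ and $L$. That term has mean $-c\sqrt n+O(1)$ and variance $O(\sqrt n)$.
\end{IEEEproof}

\section{Second-Order Image Size Characterization}\label{sec:main}

\begin{theorem}\label{thm:partition}
Fix $D$ DMCs with input alphabet $\mcf X$, a weight for each, and $\delta>0$. There is a constant $\Gamma$ such that, for all large $n$, every nonempty $A\subseteq\mcf X^n$ has a partition into at most $\Gamma n^{D/2}$ cells $A_k$ satisfying, for every cell and every channel:
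\begin{enumerate}
\item $A_k$ has a profile in $\mcf L(\sqrt{V_A})$ within $\delta$;
\item $\big|\Hs(A_k)-\int_0^1\log g(A_k,\eta)\,d\eta\big|\le\delta\sqrt n$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $\delta'\le1/(4D)$ be small. The constants $C$ below do not depend on $\delta'$. For each channel fix a finite subset of $\mcf L(\sqrt{V_A})$ that is $\delta'$-dense in the uniform norm on $[-1/\delta',1/\delta']$. By the Arzel\`a--Ascoli theorem and scaling, its size can be bounded independently of $A$ and $n$.

Let $\mu$ be uniform on the part of $A$ not yet removed. By Lemmas~\ref{lem:grad} and~\ref{lem:lip}, at least half of its points $x$ satisfy, for every channel, both $\Var(h|X=x)\le Cn$ and the conclusion of Lemma~\ref{lem:lip} with $\delta'$. Label each such point with one pair $(c,q)$ per channel. Here $c$ is a multiple of $\delta'\sqrt n$ nearest to $\bar h_x$, and $q$ is a member of the finite subset within $2\delta'$ of $q_x$ on $[-1/\delta',1/\delta']$.

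Uniformity of $\mu$ gives $|\bar h_x|\le Cn$, so at most $\Gamma n^{D/2}$ labels are possible. Remove the largest class $A'$ of equally labeled points. It has $\mu(A')\ge1/(2\Gamma n^{D/2})$. For each channel and large $n$, Lemma~\ref{lem:transfer} gives
\begin{align}
|\Hs(A')-c|&\le C\delta'\sqrt n,\label{eq:a}\\
|\log g(A',\Phi(t))-c-\sqrt n\,q(t)|&\le C\delta'\sqrt n&&(|t|\le1/\delta'-1),\label{eq:b}\\
|\log g(A',\eta)-c|&\le C\sqrt{n/(\eta(1-\eta))}&&(0<\eta<1),\label{eq:c}
\end{align}
and \eqref{eq:b} holds for $\bar g$ as well. The upper bounds use $R=\mu W^n$. The lower bound in \eqref{eq:b} uses $\eta'=\Phi(t-\delta')$ and the Lipschitz property of $q$. For \eqref{eq:c} use Chebyshev's inequality, with $\eta'=\eta/2$ in the lower bound.

Each removal takes a fraction at least $1/(2\Gamma n^{D/2})$ of what remains, so $A$ is exhausted after $m=O(n^{D/2+1})$ steps. Let the cells be the unions of removed classes that have the same label. For a union of at most $m$ disjoint sets, each of $\Hs$ and $\log g$ lies between the smallest value on the sets and the largest value plus $\log m$. Also $\bar g$ is at least its smallest value on the sets, and at most $g$. Hence \eqref{eq:a}--\eqref{eq:c} hold for the cells, with a larger $C$.

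For small $\delta'$, claim 1) follows from \eqref{eq:a} and \eqref{eq:b}. For 2), integrate \eqref{eq:b} against the normal law, using $\E q(Z)=0$ and $|q(t)|\le\sqrt{V^*}(|t|+1)$. On the remaining range of $\eta$ use \eqref{eq:c}, whose right side is integrable. After division by $\sqrt n$, the total error tends to zero with $\delta'$.
\end{IEEEproof}

The partition has consequences for sets that have not been partitioned.

\begin{theorem}\label{thm:threshold}
Fix a DMC, a weight $\nu$ and an input distribution $P$.
\begin{enumerate}
\item For $0<\alpha<\beta<1$,
\[
\max_{\emptyset\ne A\subseteq\typ}\log\frac{g(A,\beta)}{g(A,\alpha)}=\sqrt{nV(P)}\big(\Phi^{-1}(\beta)-\Phi^{-1}(\alpha)\big)+o(\sqrt n).
\]
The same holds with $\mcf X^n$ and $V^*$ in place of $\typ$ and $V(P)$.
\item Suppose that $\nu$ is proportional to $PW$. A function $q:\mathbb R\to\mathbb R$ is the pointwise limit of
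\[
t\mapsto\frac1{\sqrt n}\log\frac{g(A_n,\Phi(t))}{g(A_n,1/2)}
\]
for some nonempty sets $A_n\subseteq\typ$ if and only if $q$ is nondecreasing, $\sqrt{V(P)}$-Lipschitz and zero at the origin.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
For the partition of Theorem~\ref{thm:partition},
\[
\log g(A,\eta)=\max_k\log g(A_k,\eta)+O(\log n).
\]
Each cell has a $\sqrt{V_A}$-Lipschitz profile. We always have $V_A\le V^*$, and $V_A\le V(P)+o(1)$ when $A\subseteq\typ$. Letting $\delta\to0$ proves the upper bounds in 1). Lemma~\ref{lem:sets}(a) gives the lower bounds, with $P$ maximizing $V$ in the unrestricted case.

Necessity in 2) follows from 1). So does sufficiency when $\sigma=\sqrt{V(P)}$ is zero. Otherwise normalize $\nu=PW$ and fix an integer $j\ge1$. For each multiple $s$ of $2^{-j}$ in $[-j,j]$, apply Lemma~\ref{lem:sets}(b) with $c=q(j)-q(s)$. The resulting function $\sigma\min(t-s,0)+q(s)-q(j)$ is at most $q(t)-q(j)$, with equality at $t=s$. The union $A_n$ of these finitely many sets therefore satisfies
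\[
n^{-1/2}\log g(A_n,\Phi(s))\to q(s)-q(j)
\]
at every grid point $s$. Letting $j$ grow slowly with $n$ gives the required limit at all dyadic rationals. Monotonicity and the continuity of $q$ extend it to all $t$.
\end{IEEEproof}

We can now measure the best accuracy at a fixed threshold. Put $\psi(t)=\E(t-Z)^+=t\Phi(t)+\Phi'(t)$.

\begin{theorem}\label{thm:gap}
Fix a DMC, $\nu$, $P$ and $\eta=\Phi(t)$. Let $m_n/\sqrt n\to\infty$ and $\log m_n=o(\sqrt n)$. Define
\[
\Delta_n=\max_{\emptyset\ne A\subseteq\typ}\ \min_{\{A_k\}}\ \max_k\big[\log g(A_k,\eta)-\Hs(A_k)\big],
\]
where the minimum is over partitions of $A$ into at most $m_n$ nonempty cells. Then
\[
t\sqrt{nV(P)}-o(\sqrt n)\le\Delta_n\le\psi(t)\sqrt{nV(P)}+o(\sqrt n).
\]
If $\nu$ is proportional to $PW$, then $\Delta_n=\psi(t)\sqrt{nV(P)}+o(\sqrt n)$. The two inequalities also hold with $\mcf X^n$ and $V^*$ in place of $\typ$ and $V(P)$. For $\eta\ge1/2$, all these statements remain true with the bracket replaced by its absolute value.
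\end{theorem}
\begin{IEEEproof}
Every $q\in\mcf L(\sigma)$ satisfies $q(t)=\E[q(t)-q(Z)]\le\sigma\psi(t)$, and likewise $-q(t)\le\sigma\psi(-t)$. Since $\psi(-t)\le\psi(t)$ for $t\ge0$, Theorem~\ref{thm:partition} gives all the upper bounds.

Now let $\sigma^2=V(P)$, with $P$ maximizing $V$ in the unrestricted case. Any partition of the set $A_n$ of Lemma~\ref{lem:sets} has a cell of $\mu_n$-mass at least $1/(2m_n)$. On that cell the bracket is at least $\sqrt n\,(q(t)-\E q(Z))-o(\sqrt n)$. In case (a) the coefficient of $\sqrt n$ is $\sigma t$. In case (b), with $s=t$ and $c=0$, it is $\sigma\psi(t)$. If $\sigma=0$, case (a) already matches the upper bound.
\end{IEEEproof}

For additive noise channels and $\nu\equiv1$, Theorem~\ref{thm:gap} is thus exact over all subsets of $\mcf X^n$. For the binary symmetric channel with $0<p<1/2$ and $\eta=1/2$, the unavoidable gap is
\[
\sqrt{\frac{np(1-p)}{2\pi}}\,\log\frac{1-p}p+o(\sqrt n).
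\]
The set that forces this gap was built for the given $p$. The last theorem fixes the set and lets the channel vary.

Let $\mcf W$ be a compact convex family of channels from $\mcf X$ to $\mcf Y$ that contains the channel with uniform rows. Examples are the family of all channels and the family of binary symmetric channels. Let $\lambda$ be Lebesgue measure on the affine hull of $\mcf W$, normalized so that $\lambda(\mcf W)=1$.

\begin{theorem}\label{thm:generic}
Fix $\mcf W$, $\nu$, $D$ and $w,\delta>0$. There is a constant $\Gamma$ such that, for all large $n$ and every nonempty $A\subseteq\mcf X^n$, some $\mcf E\subseteq\mcf W$ with $\lambda(\mcf E)\le\Gamma\log n/\sqrt n$ has the following property.

For any $D$ channels in $\mcf W\setminus\mcf E$ with entries at least $w$, there are at most $\Gamma n^{D/2}$ disjoint sets $A_k\subseteq A$, of total size at least $(1-\delta)|A|$, each of which has a linear profile within $\delta$ for each channel. In particular,
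\[
|\log g(A_k,1/2)-\Hs(A_k)|\le\delta\sqrt n .
\]
\end{theorem}
\begin{IEEEproof}
Let $\mu$ be uniform on $A$, and let $\delta'$ be small. Take $\epsilon$ from Lemma~\ref{lem:clt} for $\delta'$, and let $\mcf E$ consist of the channels that are not $\epsilon$-stable for $\mu$.

With $\tau=1/K$, the map $W\mapsto W^{(\tau)}$ is a homothety of ratio $1-\tau$ from $\mcf W$ into itself. Let $d$ be the dimension of $\mcf W$. Since $0\le e\le\log|\mcf X|$,
\[
\int_{\mcf W}\big[e(W^{(\tau)})-e(W)\big]\,d\lambda\le\big((1-\tau)^{-d}-1\big)\log|\mcf X|=O(1/K).
\]
The integrand is nonnegative, so $\lambda(\mcf E)=O(1/(\epsilon K))=O(\log n/\sqrt n)$.

For $D$ channels as in the statement, the conclusion of Lemma~\ref{lem:clt} holds for all of them on a fraction at least $1-D\delta'$ of $A$. Label these points, for each channel, by rounding $\bar h_x$ to a multiple of $\delta'\sqrt n$ and $\sigma_x$ to a multiple $\sigma$ of $\delta'^2$. There are $O(n^{D/2})$ labels. Discard the classes of $\mu$-mass less than $n^{-D}$, whose total mass tends to zero. By Lemma~\ref{lem:transfer}, each remaining class satisfies \eqref{eq:a} and \eqref{eq:b}, for both $g$ and $\bar g$, with $q(t)=\sigma t$. Taking $\delta'$ small enough completes the proof.
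\end{IEEEproof}

\section{Concluding Remark}\label{sec:conc}

Naming a cell in Theorem~\ref{thm:partition} costs $O(\log n)$ nats. A coding argument may therefore condition on the cell without disturbing its $\sqrt n$ term. It may then exchange entropies for image sizes, with no loss at that order if it averages over the threshold, and with the loss bounded in Theorem~\ref{thm:gap} if it does not.

Two questions remain. First, for ordinary cardinalities and a nonuniform $PW$, we have only placed the coefficient of $\sqrt{nV(P)}$ in Theorem~\ref{thm:gap} between $t$ and $\psi(t)$. Second, the functions in Lemma~\ref{lem:sets} are concave, and Theorem~\ref{thm:threshold} obtains all others by taking unions. We do not know whether the cells of Theorem~\ref{thm:partition} can always be given concave profiles. If they can, Jensen's inequality would show that the entropy of such a cell exceeds its log image size at $\eta=1/2$ by at most $\delta\sqrt n$.

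\end{document}
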